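# Fundamental Limits of Cell-Independent Crystal Networks: Lattice Reduction Is Unavoidable and $\mathsf{NC}^1$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant graph neural networks (EGNNs) for crystals read a unit cell, while physical properties belong to the crystal, which has infinitely many unit cells. Cao, Song, Zhang and Zhao placed constant-depth, polynomial-precision crystalline EGNNs in $\mathsf{TC}^0$, but identified no crystal property that this puts out of reach. We show that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, the only continuous properties that such circuits can approximate from an arbitrary unit cell are the functions of composition and volume.

This follows from two unconditional theorems. First, telling apart *any* two fixed crystals of equal composition and cell volume is equivalent, under $\mathsf{TC}^0$ reductions, to three-dimensional lattice reduction. This holds even when correctness is required only on arbitrarily small perturbations of the two crystals. Second, lattice reduction is $\mathsf{NC}^1$-hard already in the plane, even if one only approximates the shortest length within a factor $2^{N^{1-\varepsilon}}$ on $N$-bit inputs. The same construction shows that two-variable integer programming and the quotient sequence of Euclid's algorithm are $\mathsf{NC}^1$-hard.

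## 1 Introduction

A crystal is given to a learning model as a list of atoms, their fractional coordinates and a lattice matrix. Crystalline EGNNs [JHL+23] respect rotations, translations and permutations of this input by construction. They do not have a further symmetry built in: any unimodular change of lattice basis describes the same crystal. In practice the cell is therefore reduced before the network sees it.

Cao, Song, Zhang and Zhao [CSZZ25] asked for the expressive limits of these networks. They proved a $\mathsf{TC}^0$ upper bound at constant depth and polynomial precision. Such a bound becomes a limitation once a relevant task is shown to be hard, so we ask:

> *Which properties of a crystal can a constant-depth network compute from an arbitrary unit cell?*

Two obstacles arise. First, a network that only recognizes two structures, say face-centered and body-centered cubic, might do so without reducing the cell, and it may behave arbitrarily on other crystals. Second, to our knowledge, fixed-dimensional lattice reduction was not known to be hard for any class believed to exceed $\mathsf{TC}^0$. This paper removes both obstacles.

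**Contributions.**

- **Planar lattice reduction is $\mathsf{NC}^1$-hard (Theorem 5.1).** So are two-variable integer programming and the continued fraction expansion of a rational number.
- **Separating two crystals is equivalent to lattice reduction (Theorem 5.2).** A separator for one pair of crystals can be turned, in constant depth, into a reduction algorithm for all three-dimensional lattices.
- **A dichotomy for crystal properties (Theorem 5.3, Corollary 5.4).** A continuous property either depends only on the atoms and the volume, or is exactly as hard to predict as lattice reduction. In the second case no constant-depth EGNN of polynomial width predicts it, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

**Roadmap.** Section 2 reviews earlier work. Section 3 gives definitions and the results we cite. Section 4 builds the reductions, Section 5 proves the main results, and Section 6 concludes.

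## 2 Related Work

**Crystal Networks and the Choice of Cell.** Independence of the cell is a design goal of periodic graph transformers [YLLJ22] and of isometry invariants [WK22]. Both rely on a neighbor search in the infinite crystal. Marchetti et al. [MCKB23] train a network to reduce lattices, and give an impossibility result for multilinear equivariant maps. Our results apply to every architecture with a threshold-circuit simulation.

**Parallel Complexity of Euclid's Algorithm.** Whether the integer GCD is in $\mathsf{NC}$ is a long-standing question [GHR95]. Planar integer programming is $\mathsf{NC}$-equivalent to computing the Euclidean remainder sequence [SPL98]. The GCD is not in $\mathsf{AC}^0[p]$ for any prime $p$ [ASS01]. These results are all compatible with planar lattice reduction being in $\mathsf{TC}^0$.

**The Polynomial Analogue.** Andrews and Wigderson [AW24] compute polynomial GCDs in constant arithmetic depth. Ferman [Fer26] shows that the full polynomial remainder sequence has no such circuits, and reports that Andrews and Wigderson proved this independently. His proof degenerates a Hankel determinant to a continuant, and it is the closest precedent for Lemma 4.2. It concerns arithmetic circuits over a field and gives no Boolean lower bound for integer lattices. Our choice of interpolation nodes was suggested by the scaling limit from Calogero–Moser to Toda systems [Ino89]. Passing from polynomials to integers by evaluating at a large point is Kronecker's substitution, used for GCDs in [CGG84].

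**Random Sublattices and Homogeneous Dynamics.** Random sublattices defined by congruences are a standard tool [GM03, Kho05], also in search-to-decision reductions [SD16]. Lemma 4.7 is the usual first-moment estimate for them. Our one deep external ingredient is a theorem of Benoist and Quint [BQ11].

## 3 Preliminary

Section 3.1 treats crystals, Section 3.2 circuits and networks, and Section 3.3 lattices. The norm $\|\cdot\|$ is the Euclidean or operator norm. Inputs are integers or dyadic rationals, and $N$ is their total bit length.

### 3.1 Representation of Crystal Structures

**Definition 3.1 (Cells).** Fix a list $A$ of $n$ atom descriptors. A *cell* is a triple $\mathcal C=(A,F,L)$ with fractional coordinates $F\in(\mathbb R/\mathbb Z)^{3\times n}$ and lattice matrix $L\in GL_3(\mathbb R)$. Its volume is $|\det L|$. For $U\in GL_3(\mathbb Z)$, the cell
$$\mathcal C\cdot U:=(A,U^{-1}F,LU)$$
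describes the same crystal. The distance between two cells is the maximum of $\|L-L'\|$ and the entrywise distances between $F$ and $F'$. We call $\mathcal C'$ an *$\epsilon$-copy* of $\mathcal C$ if $\operatorname{dist}(\mathcal C'\cdot U,\mathcal C)<\epsilon$ for some $U$.

**Definition 3.2 (Separation).** Cells $\mathcal C_0,\mathcal C_1$ form a *matched pair* if they have the same atom list and volume, and $\mathcal C_1\ne\mathcal C_0\cdot U$ for all $U$. A number $\epsilon>0$ is *admissible* if no cell is a $2\epsilon$-copy of both, and all matrices at distance at most $2\epsilon$ from $L_0$ or $L_1$ are invertible. The promise problem $\mathsf{SEP}=\mathsf{SEP}_\epsilon(\mathcal C_0,\mathcal C_1)$ is to output $b$ when given an $\epsilon$-copy of $\mathcal C_b$.

Every small $\epsilon$ is admissible. Indeed, if $\mathcal D_j\to\mathcal C_0$ and $\mathcal D_j\cdot U_j\to\mathcal C_1$, then $U_j$ converges and is eventually constant, which gives $\mathcal C_1=\mathcal C_0\cdot U$. The one-atom cells of the face-centered and body-centered cubic crystals at equal density are an example of a matched pair.

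**Definition 3.3 (Prediction).** A *crystal property* is a continuous real function $\Phi$ on cells with atom list $A$ such that $\Phi(\mathcal C\cdot U)=\Phi(\mathcal C)$. For a compact set $\mathcal K$ of cells and a constant $\eta>0$, the problem $\mathsf{PRED}(\Phi,\mathcal K,\eta)$ is to approximate $\Phi$ within $\eta$ on cells in $\mathcal K\cdot GL_3(\mathbb Z)$.

### 3.2 Circuit Classes and EGNNs

The class $\mathsf{TC}^0$ is given by polynomial-size, constant-depth threshold circuits, and $\mathsf{NC}^1$ by logarithmic-depth circuits of bounded fan-in. Network weights may depend arbitrarily on the input length, so circuits are non-uniform unless we say otherwise. It is a standard conjecture that $\mathsf{TC}^0\ne\mathsf{NC}^1$.

A *reduction* is a $\mathsf{TC}^0$ family with oracle gates. It must be correct for all valid oracle answers, whatever the oracle does outside its promise.

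**Fact 3.4 (Arithmetic, [HAB02]).** Iterated addition, iterated multiplication, division with remainder, and conversion to binary from residues modulo $O(\log N)$-bit primes are in uniform $\mathsf{TC}^0$.

A crystalline EGNN layer is the update
$$h_i\mapsto h_i+\phi_{\rm upd}\Big(h_i,\sum_j\phi_{\rm msg}\big(h_i,h_j,L^\top L,\psi(f_i-f_j)\big)\Big),$$
where $\psi$ lists Fourier features and the maps $\phi$ are constant-depth MLPs. We use the floating-point model of [CSZZ25] and allow any $\mathsf{TC}^0$ readout.

**Lemma 3.5 (Simulation, [CSZZ25, Theorem 5.1 and its proof]).** A $q$-layer EGNN whose atom count, width, Fourier order and precision are at most $\mathrm{poly}(N)$ has threshold circuits of depth $O(q)$ and size $q\cdot\mathrm{poly}(N)$.

That paper measures all resources against the atom count, which its proof uses only as an upper bound.

Our hardness proof starts from the three integer reflections
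$$J_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J_1=\begin{pmatrix}1&-2\\0&-1\end{pmatrix},\qquad J_2=\begin{pmatrix}1&0\\2&-1\end{pmatrix}.$$

**Lemma 3.6 (Reflection products, proved in Appendix A).** Given $R_1,\dots,R_m\in\{J_0,J_1,J_2\}$, let $w=R_m\cdots R_1e_1\in\mathbb Z^2$. Distinguishing $w=e_1$ from $w_2\neq0$ is $\mathsf{NC}^1$-hard under uniform many-one reductions.

### 3.3 Lattices

Let $\mathcal L=GL_3(\mathbb R)/GL_3(\mathbb Z)$ be the space of lattices in $\mathbb R^3$, and $\mathcal L_1$ the subspace of lattices of covolume one. Successive minima are denoted by $\lambda_i$. For a basis $M$, put
$$\bar M:=M/|\det M|^{1/3},\qquad \bar\lambda(M):=\lambda_1(\bar M\mathbb Z^3).$$

**Definition 3.7 (Lattice reduction).** A basis $b_1,b_2,b_3$ is *reduced* (in the sense of Korkine and Zolotarev) if two conditions hold. Each Gram–Schmidt vector $b_i^*$ is a shortest nonzero vector in the projection of the lattice orthogonal to $b_1,\dots,b_{i-1}$, and all Gram–Schmidt coefficients lie in $[-1/2,1/2]$. The problem $\mathsf{RED}$ is to find, for a nonsingular $M\in\mathbb Z^{3\times3}$, a matrix $U\in GL_3(\mathbb Z)$ with $MU$ reduced.

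**Fact 3.8 (Geometry of numbers).**

1. (Minkowski, Mahler) On $\mathcal L_1$ we have $\lambda_1\le2$, and $\{\lambda_1\ge\delta\}$ is compact for each $\delta>0$.
2. ([Hen02]) A lattice in $\mathbb R^3$ has $O\big(\prod_i\max(1,r/\lambda_i)\big)$ points of norm at most $r$.
3. ([LLS90]) A reduced basis satisfies $\|b_i\|\le2\lambda_i$.

**Theorem 3.9 (Benoist–Quint [BQ11], special case).** Every closed subset of $\mathcal L_1$ that is invariant under $Z\mapsto\gamma Z$ for all $\gamma\in SL_3(\mathbb Z)$ is finite or equal to $\mathcal L_1$.

Their theorem says this for any Zariski dense subgroup of a connected simple Lie group, acting on the quotient by a lattice.

## 4 Circuit Complexity of Lattice Reduction and Crystal Separation

Section 4.1 encodes a product of reflections in a planar lattice. Section 4.2 estimates $\lambda_1$ using a separator, and Section 4.3 turns such estimates into a reduced basis.

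### 4.1 A Planar Lattice That Multiplies Reflections

Fix an instance $R_1,\dots,R_m$ of Lemma 3.6. Let $k\ge8m$ be even, and put
$$K=2^k,\qquad B=K^{50m^3},\qquad \rho=K^{22m^3}B^m.$$

The idea is to impose linear conditions on a vector polynomial at widely separated scales. At each scale two consecutive coefficients dominate, and the conditions force one to be nearly a reflection of the other. The lattice can be written down from the conditions alone, without solving them.

**Definition 4.1 (Interpolation conditions).** Each reflection has its two left eigenvectors among the rows $(1,0)$, $(0,1)$, $(1,-1)$:

| | $J_0$ | $J_1$ | $J_2$ |
|---|---|---|---|
| eigenvalue $+1$ | $(1,0)$ | $(1,-1)$ | $(1,0)$ |
| eigenvalue $-1$ | $(0,1)$ | $(0,1)$ | $(1,-1)$ |

The *nodes* are $0$ and the numbers $\xi=\sigma K^{2i-1}$ with $\sigma=\pm1$ and $1\le i\le m$. Put $\varphi_0=(0,1)$. For $\xi=\sigma K^{2i-1}$, let $\varphi_\xi$ be the row in the table with $\varphi_\xi R_i=-\sigma\varphi_\xi$. An *interpolant* is a nonzero $V\in\mathbb Z[x]^2$ of degree at most $m$ with $\varphi_\xi V(\xi)=0$ at all $2m+1$ nodes.

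**Lemma 4.2 (Direction of an interpolant).** For every interpolant $V$, the vector $V(B)$ is a nonzero multiple of $w+\zeta$ for some $\zeta$ with $\|\zeta\|\le1/K$.

*Proof.* Write $V(x)=\sum_{j=0}^mK^{-j^2}v_jx^j$ and $\mu=\max_j\|v_j\|_\infty>0$. For $\xi=\sigma K^{2i-1}$, the identity $j(2i-1)-j^2=i(i-1)-(j-i)(j-i+1)$ gives
$$\sigma^iK^{-i(i-1)}V(\xi)=v_i+\sigma v_{i-1}+\sum_{j\ne i-1,i}\sigma^{i+j}K^{-(j-i)(j-i+1)}v_j .$$
The last sum has $\infty$-norm at most $mK^{-2}\mu$. Applying $\varphi_\xi$ and using $\sigma\varphi_\xi=-\varphi_\xi R_i$, we get
$$|\varphi_\xi(v_i-R_iv_{i-1})|\le2mK^{-2}\mu .$$
This holds for both signs $\sigma$. Any two distinct rows $\varphi,\varphi'$ among the three satisfy $\|y\|_\infty\le|\varphi y|+|\varphi'y|$. Hence $\|v_i-R_iv_{i-1}\|_\infty\le4mK^{-2}\mu$.

Each $R_i$ expands the $\infty$-norm by a factor at most $3$. Therefore, for all $i$,
$$\|v_i-R_i\cdots R_1v_0\|_\infty\le2m3^mK^{-2}\mu\le\mu/2 .$$
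The condition at $0$ says $v_0=\kappa e_1$ for some $\kappa$. It follows that $\mu\le2\cdot3^m|\kappa|$, and in particular $\kappa\ne0$.

Since $B\ge K^{2m+1}$, we have $K^{m^2-j^2}B^{j-m}\le K^{-2}$ for $j<m$. Thus
$$\|K^{m^2}B^{-m}V(B)-\kappa w\|_\infty\le(m+2m3^m)K^{-2}\mu\le6m9^mK^{-2}|\kappa| .$$
The lemma follows because $6\sqrt2\,m9^m\le256^m\le K$. ∎

**Lemma 4.3 (The lattice).** A uniform threshold circuit of constant depth and size $\mathrm{poly}(m,k)$ computes an upper triangular $M\in\mathbb Z^{2\times2}$, with positive diagonal and $O(m^4k)$ bits, such that:

1. $M\mathbb Z^2$ contains a nonzero vector $u$ with $\|u\|\le\rho$ that is parallel to $w+\zeta$, where $\|\zeta\|\le1/K$;
2. every vector of $M\mathbb Z^2$ not parallel to $u$ is longer than $K\rho$.

*Proof.* **Construction.** Let $a,b,c$ be the monic polynomials whose roots are the nodes with rows $(1,0)$, $(0,1)$, $(1,-1)$ respectively. Let $\Delta=\prod_{\xi<\xi'}(\xi'-\xi)$, over all pairs of nodes. Define
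$$r(x)=\sum_{\xi:\,c(\xi)=0}\frac{\Delta\, b(\xi)}{a(\xi)c'(\xi)}\cdot\frac{c(x)}{x-\xi},\qquad 
M=\begin{pmatrix}\Delta\, a(B)c(B)&a(B)r(B)\\0&\Delta\, b(B)\end{pmatrix}.$$
Each $a(\xi)c'(\xi)$ is a product of differences between $\xi$ and distinct other nodes, so it divides $\Delta$. Hence $r\in\mathbb Z[x]$. By Lagrange's formula, $ar=\Delta b$ at the roots of $c$. The entries of $M$ have $O(m\log B)=O(m^4k)$ bits, and Fact 3.4 computes them.

**Part 1.** The interpolation conditions are $2m+1$ homogeneous linear equations in $2m+2$ unknowns, with integer coefficients bounded by $K^{2m^2}$. By Cramer's rule there is an interpolant $V=(V_1,V_2)^\top$ whose coefficients are bounded by
$$(2m+1)!\,K^{2m^2(2m+1)}\le K^{9m^3}.$$
Since $V_2$ vanishes at the roots of $b$, we have $V_2=by$ with $y\in\mathbb Z[x]$. The polynomial $\Delta V_1-ary$ vanishes at the roots of $a$. At the roots of $c$ it equals $\Delta(V_1-V_2)=0$. So it equals $acz$ with $z\in\mathbb Z[x]$, and
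$$u:=\Delta^2V(B)=M\binom{z(B)}{\Delta\, y(B)}\in M\mathbb Z^2 .$$
We have $\Delta\le K^{6m^3}$ and $\|V(B)\|\le K^{10m^3}B^m$, so $\|u\|\le\rho$. Lemma 4.2 gives the direction of $u$.

**Part 2.** We have $\det M=\Delta^2B\prod_i(B^2-K^{4i-2})\ge B^{2m+1}/2$. A lattice vector not parallel to $u$ therefore has length at least $\det M/\rho\ge K^{6m^3}\rho/2>K\rho$. ∎

### 4.2 From a Separator to the Shortest Length

Fix a matched pair and an admissible $\epsilon$. Constants may depend on them. We first remove the atoms from the problem.

**Lemma 4.4 (Placing the atoms).** There are open sets $\mathcal O_0,\mathcal O_1\subset\mathcal L$ such that $L_0\mathbb Z^3\in\mathcal O_0$ and $\mathcal O_1$ contains a lattice of the same covolume. Moreover, a single $\mathsf{TC}^0$ map sends every dyadic basis of a lattice in $\mathcal O_b$ to an $\epsilon$-copy of $\mathcal C_b$, for $b=0,1$.

*Proof.* By Kronecker's theorem, the sum of two lattices is dense in $\mathbb R^3$ unless their duals share a nonzero vector. For fixed nonzero vectors $\xi,\xi'$, the rotations taking $\xi'$ to $\xi$ form a null set. So we may rotate $L_1$ to a matrix $L_1'$ with $\|L_1'-L_1\|<\epsilon$ such that $L_0\mathbb Z^3+L_1'\mathbb Z^3$ is dense.

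Let $f_i^b$ be the columns of $F_b$. By density, $L_0(f_i^0+\mathbb Z^3)$ contains points arbitrarily close to $L_1'(f_i^1+\mathbb Z^3)$. Hence there is one dyadic matrix $X\in\mathbb R^{3\times n}$ of Cartesian positions with
$$\operatorname{dist}\big((A,L_0^{-1}X,L_0),\mathcal C_0\big)<\epsilon,\qquad \operatorname{dist}\big((A,L_1'^{-1}X,L_1'),\mathcal C_1\big)<\epsilon .$$
These inequalities persist when $X$ moves by at most some $\theta>0$ and $L_0,L_1'$ move in small open balls. Let $\mathcal O_0,\mathcal O_1$ consist of the lattices that have a basis in the respective ball.

Given $L$, compute a dyadic $F$ with $\|LF-X\|\le\theta$, and output $(A,F\bmod1,L)$. Changing basis by $U$ turns this cell into $(A,(LU)^{-1}LF,LU)$. If $LU$ lies in ball $b$, this is within $\epsilon$ of $\mathcal C_b$. ∎

We may therefore query the oracle on a lattice. It answers $b$ on $\mathcal O_b$, and we know nothing about its other answers. The next lemma moves two lattices into these two sets simultaneously.

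**Lemma 4.5 (Moving two lattices).** There is $c_0>0$ with the following property. If $\Lambda,\Lambda'\in\mathcal L_1$ and $\lambda_1(\Lambda)<c_0\lambda_1(\Lambda')$, then some dyadic matrix $g$ satisfies $g\Lambda\in\mathcal O_0$ and $g\Lambda'\in\mathcal O_1$.

*Proof.* The set $\mathcal W=\{Z\in\mathcal L_1:L_0Z\in\mathcal O_1\}$ is open and nonempty. Let $\mathcal E$ be the set of $Z\in\mathcal L_1$ whose $SL_3(\mathbb Z)$-orbit misses $\mathcal W$. It is closed, invariant and proper, so it is finite by Theorem 3.9.

Put $e=|\mathcal E|!$, and let $E_{ij}$ denote the matrix units. Every $Z\in\mathcal E$ is fixed by $(I+E_{ij})^e=I+eE_{ij}$ for $i\ne j$. So $eE_{ij}Z\subseteq Z$ for $i\ne j$. Since $E_{jj}=E_{ji}E_{ij}$, we get $e^2E_{ij}Z\subseteq Z$ for all $i,j$. Applying this to a vector of $Z$ with nonzero $j$-th coordinate shows that $Z\supseteq c_Z\mathbb Z^3$ for some real $c_Z>0$. Choose $c_0>0$ with $c_0c_Z\le1$ for all $Z\in\mathcal E$.

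Now write $\Lambda=h\mathbb Z^3$ with $\det h=1$, and put $Z=h^{-1}\Lambda'$. If $Z\in\mathcal E$, then $\Lambda'\supseteq c_Z\Lambda$. This gives $c_0\lambda_1(\Lambda')\le\lambda_1(\Lambda)$, contrary to the hypothesis. Hence $\gamma Z\in\mathcal W$ for some $\gamma\in SL_3(\mathbb Z)$. The matrix $g=L_0\gamma h^{-1}$ satisfies $g\Lambda=L_0\mathbb Z^3\in\mathcal O_0$ and $g\Lambda'=L_0\gamma Z\in\mathcal O_1$. Both conditions are open, so $g$ can be made dyadic. ∎

**Lemma 4.6 (A local test).** Fix $\delta>0$ and $0<\tau_0<\tau<c_0\delta$. There is a reduction to $\mathsf{SEP}$ that accepts an integer basis $M$ if $\bar\lambda(M)\ge\delta$, and rejects it if $\tau_0\le\bar\lambda(M)\le\tau$.

*Proof.* The subsets $\mathcal T=\{\lambda_1\ge\delta\}$ and $\mathcal S=\{\tau_0\le\lambda_1\le\tau\}$ of $\mathcal L_1$ are compact. Fix $\Lambda'\in\mathcal T$. Lemma 4.5 and compactness of $\mathcal S$ give a finite set $G$ of dyadic matrices with two properties: every $g\in G$ maps $\Lambda'$ into $\mathcal O_1$, and every $\Lambda\in\mathcal S$ is mapped into $\mathcal O_0$ by some $g\in G$.

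The first property holds on a neighborhood of $\Lambda'$. Compactness of $\mathcal T$ thus gives finitely many sets $G_j$ with
$$\mathcal T\subset\bigcup_j\bigcap_{g\in G_j}g^{-1}\mathcal O_1,\qquad \mathcal S\subset\bigcap_j\bigcup_{g\in G_j}g^{-1}\mathcal O_0 .$$
The right sides are open in $\mathcal L$. So the inclusions survive when $\mathcal T$ and $\mathcal S$ are scaled by any factor in a fixed neighborhood of $1$.

Compute a dyadic approximation $\nu$ of $|\det M|^{-1/3}$ with small constant relative error. Query all the bases $\nu gM$ with $g\in\bigcup_jG_j$. Accept if, for some $j$, all answers from $G_j$ are $1$. The two inclusions prove correctness. ∎

The test may fail when $\bar\lambda(M)<\tau_0$. To handle this, we apply it at many scales and use only its last rejection. For a prime $p$ and $s\in\{0,\dots,p-1\}^2$, put
$$H_{p,s}=\begin{pmatrix}1&0&0\\s_1&p&0\\s_2&0&p\end{pmatrix}.$$

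**Lemma 4.7 (Random sublattices).** There is an absolute constant $\delta\in(0,1)$ such that the following holds for every basis $M$ and prime $p$. Put $\sigma=p^{1/3}\bar\lambda(M)$. Then, with probability at least $0.9$ over a uniform $s$,
$$\delta\min(1,\sigma)\le\bar\lambda(MH_{p,s})\le\sigma. \tag{1}$$

*Proof.* Write $\lambda=\bar\lambda(M)$. The normalized sublattice consists of the vectors $p^{-2/3}\bar Mz$ with $z\equiv z_1(1,s_1,s_2)^\top\pmod p$. Those with $p\mid z_1$ form $p^{1/3}\bar M\mathbb Z^3$, whose minimum is $\sigma$. This proves the upper bound, and these vectors respect the lower bound. Every $z$ with $p\nmid z_1$ satisfies the congruence with probability $p^{-2}$.

Put $r=\delta\min(1,\sigma)p^{2/3}$. By Fact 3.8(2) and $\lambda_1\lambda_2\lambda_3\ge1$, the number of nonzero $z$ with $\|\bar Mz\|\le r$ is $O(r^2/\lambda^2+r^3)=O(\delta^2p^2)$. So the lower bound fails with probability $O(\delta^2)$. ∎

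Fix this $\delta$, and set $\tau=\frac12\min(1,c_0\delta)$ and $\tau_0=\delta\tau/4$.

**Lemma 4.8 (Estimating the minimum).** For some integer constant $C$, computing a number in $[\lambda_1,C\lambda_1]$ for a lattice $M\mathbb Z^3$ reduces to $\mathsf{SEP}$.

*Proof.* For $0\le t\le N$, fix a prime $p_t\in(8^t,2\cdot8^t]$ and put $\sigma_t=p_t^{1/3}\bar\lambda(M)$. An $N$-bit integer basis has $2^{-N}\le\bar\lambda(M)\le2$. Hence $\sigma_0\le4$, $\sigma_N\ge1$, and $1<\sigma_{t+1}/\sigma_t<4$.

For each $t$, draw $O(N)$ independent samples $s$. By Hoeffding's inequality and a union bound, some choice of samples makes (1) hold for a majority at every $t$ and for every $N$-bit input. Hard-wire this choice.

Run the test of Lemma 4.6 on all the bases $MH_{p_t,s}$. Call $t$ *rejected* if most of its samples are rejected. By (1), no $t$ with $\sigma_t\ge1$ is rejected, and every $t$ with $\tau/4\le\sigma_t\le\tau$ is rejected. Let $t^*$ be the largest rejected index, or $0$ if there is none. We claim that
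$$\tau/4\le\sigma_{t^*}\le4. \tag{2}$$
The upper bound holds because $\sigma_{t^*}<1$ or $t^*=0$. The lower bound is clear if $\sigma_0\ge\tau/4$. Otherwise some $\sigma_t$ lies in $[\tau/4,\tau]$, and then $t^*\ge t$.

By (2), $2^{-t^*}|\det M|^{1/3}$ is within a constant factor of $\lambda_1(M\mathbb Z^3)$. ∎

### 4.3 From the Shortest Length to a Reduced Basis

We must find the change of basis without a sequential search. We do this modulo many small primes in parallel.

**Lemma 4.9 (Recovering a change of basis).** There are a constant $C'$ and a reduction to $\mathsf{SEP}$ that, given an integer basis $M$, outputs a constant number of integer matrices. If $\bar\lambda(M)\ge\tau_0$, one of them is a $U\in SL_3(\mathbb Z)$ with $\|(\bar MU)^{-1}\|\le C'$.

*Proof.* By Mahler's criterion there is a compact set $\mathcal Y\subset GL_3(\mathbb R)$ such that, whenever $\bar\lambda(M)\ge\tau_0$, some $U\in SL_3(\mathbb Z)$ has $Y:=\bar MU\in\mathcal Y$. Fix such a $U$. Its entries have $O(N)$ bits, and $\|Y^{-1}\|$ is bounded by a constant $C'$.

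Let $v$ range over $e_1$, $e_2$, $e_3$ and $e_1+e_2+e_3$. Choose $Q_v\in SL_3(\mathbb Z)$ with $Q_vv=e_1$, and put $g_v=\operatorname{diag}(1,4C,4C)\,Q_v$. By compactness, a fixed finite list of dyadic matrices contains a $P$ so close to $Y^{-1}$ that
$$\|g_vPYg_v^{-1}-I\|\le1/2\quad\text{for all four }v .$$
We run the following procedure for every $P$ in the list, and analyze it for this one.

Let $\ell\ge4C$ be a prime with $\ell\equiv2\pmod3$. For every nonzero $z\in\{0,\dots,\ell-1\}^3$, use Lemma 4.8 to estimate the minimum of
$$\Lambda_z=g_vP\bar M\big(\mathbb Z^3+\mathbb Z\,z/\ell\big)=(g_vPYg_v^{-1})\;g_v\big(\mathbb Z^3+\mathbb Z\,U^{-1}z/\ell\big).$$
Only comparisons between different $z$ are needed, so the circuit rescales these lattices by a common factor to make them integral. There are two cases.

**Case 1: $z$ is a multiple of $Uv$ modulo $\ell$.** Then $g_v(\mathbb Z^3+\mathbb ZU^{-1}z/\ell)$ contains $e_1/\ell$. The estimate for $\Lambda_z$ is at most $3C/(2\ell)$.

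**Case 2: otherwise.** Then $Q_v(\mathbb Z^3+\mathbb ZU^{-1}z/\ell)$ lies in $\ell^{-1}\mathbb Z^3$ and meets the first axis in $\mathbb Ze_1$. The estimate is at least $\frac12\min(1,4C/\ell)=2C/\ell$.

A $z$ with the smallest estimate therefore spans the line $\mathbb F_\ell\,Uv$. The four lines determine $U\bmod\ell$ up to a scalar. Cubing is injective in $\mathbb F_\ell$, so $\det U=1$ determines the scalar. The circuit finds $U\bmod\ell$ by checking all $\ell^9$ matrices.

Do this for the first $O(N)$ such primes, all of which are $O(N\log N)$. Fact 3.4 then recovers $U$. ∎

**Lemma 4.10 (Finding a shortest vector).** Finding a shortest nonzero vector of $M\mathbb Z^3$ reduces to $\mathsf{SEP}$.

*Proof.* Compute $t^*$ as in Lemma 4.8, and put $p=p_{t^*}$. By (1) and (2), some hard-wired sample $s$ gives a basis $M'=MH_{p,s}$ with $\bar\lambda(M')\ge\tau_0$.

Let $x$ be a shortest nonzero vector of $M\mathbb Z^3$. Then $px\in M'\mathbb Z^3$, and $\|px\|/|\det M'|^{1/3}=\sigma_{t^*}\le4$. For the matrix $U$ that Lemma 4.9 guarantees for $M'$, we thus have $px=M'Uy$ with $y\in\mathbb Z^3$ and $\|y\|\le4C'$.

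List the vectors $M'Uy/p$ over all samples, all output matrices and all such $y$. Keep those that are nonzero and belong to $M\mathbb Z^3$, and output the shortest. ∎

**Lemma 4.11 (Completing the basis, proved in Appendix B).** Both $\mathsf{RED}$ and the extended integer GCD reduce to finding a shortest vector in dimension three.

## 5 Main Results

We first prove hardness in the plane, then the equivalence, and then the consequences for crystal properties and EGNNs.

**Theorem 5.1 (Hardness in the plane).** The following problems are $\mathsf{NC}^1$-hard under uniform $\mathsf{TC}^0$ reductions.

1. For any fixed $\varepsilon\in(0,1)$: given an $N$-bit basis of a lattice in $\mathbb Z^2$, output a number in $[\lambda_1,\,2^{N^{1-\varepsilon}}\lambda_1]$.
2. Decide whether four linear inequalities with integer coefficients have a solution in $\mathbb Z^2$. Here the reduction is many-one.
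3. Output the partial quotients of the continued fraction of a given rational number.

In particular, $\mathsf{RED}$ is $\mathsf{NC}^1$-hard.

*Proof.* We reduce from Lemma 3.6, using $M$ and $u$ from Lemma 4.3. Note that $\|w\|_\infty\le3^m$ and $\sqrt K\ge16^m$.

**Part 1.** Let $D=\operatorname{diag}(1,K)$, and let $u_0$ be a primitive lattice vector parallel to $u$. Both $\|u_0\|$ and $\|Du_0\|$ are at most $K\rho$, and $D$ shortens no vector. So Lemma 4.3 gives
$$\frac{\lambda_1(DM\mathbb Z^2)}{\lambda_1(M\mathbb Z^2)}=\frac{\|Du_0\|}{\|u_0\|}=\frac{\|D(w+\zeta)\|}{\|w+\zeta\|}.$$
If $w=e_1$, this ratio is at most $2/(1-1/K)\le3$. If $w_2\ne0$, it is at least $(K-1)/(2\cdot3^m)\ge\sqrt K$.

Both bases have $N\le C_0m^4k$ bits, for an integer constant $C_0$. Take $k=(8C_0m^4)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $m$. Then $2^{N^{1-\varepsilon}}\le K^{1/8}$. The ratio of the two oracle answers is at most $3K^{1/8}$ in the first case, and at least $K^{3/8}>3K^{1/8}$ in the second.

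**Part 2.** Ask for $z\in\mathbb Z^2$ such that $y=Mz$ satisfies
$$1\le y_1\le\rho,\qquad -y_1\le\sqrt K\,y_2\le y_1 .$$
If $w=e_1$, then $|u_2/u_1|\le1/(K-1)$, so one of $\pm u$ is a solution. Conversely, any solution has $\|y\|\le2\rho$, and is therefore parallel to $w+\zeta$. If $w_2\ne0$, this forces $|y_2|\ge y_1/(2(3^m+1))>y_1/\sqrt K$, so there is no solution.

**Part 3.** By Part 1, it suffices to approximate $\lambda_1$ within a constant factor for a basis $\left(\begin{smallmatrix}\alpha&\beta\\0&\gamma\end{smallmatrix}\right)$ with $\alpha,\gamma>0$. We may reduce $\beta$ modulo $\alpha$. Let $\beta/\alpha=[0;a_1,\dots,a_t]$ have convergents $P_j/Q_j$, and put $Q_{t+1}=\infty$.

It is classical that $|Q_j\beta/\alpha-P_j|$ lies between $1/(2Q_{j+1})$ and $1/Q_{j+1}$, and that it is the minimum of $|y\beta/\alpha-x|$ over integers $x$ and $0<y<Q_{j+1}$. Hence $\lambda_1$ is within a constant factor of
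$$\min\Big(\alpha,\ \min_{0\le j\le t}\max(\gamma Q_j,\ \alpha/Q_{j+1})\Big).$$

It remains to estimate $Q_j=\prod_{i\le j}[a_i;a_{i-1},\dots,a_1]$ from the quotients. There are $O(N)$ factors. Truncating each after $O(\log N)$ terms changes it by a relative error at most $N^{-2}$. Each truncated factor is a ratio of two continuants, and each of these is a sum of $\mathrm{poly}(N)$ monomials. So Fact 3.4 computes every $Q_j$ within a constant factor.

Finally, appending a sufficiently long orthogonal vector to a planar basis reduces Part 1 to $\mathsf{RED}$. ∎

**Theorem 5.2 (Separation is lattice reduction).** For every matched pair and every admissible $\epsilon$, the problems $\mathsf{SEP}_\epsilon(\mathcal C_0,\mathcal C_1)$ and $\mathsf{RED}$ reduce to each other. Moreover, every problem $\mathsf{PRED}(\Phi,\mathcal K,\eta)$ reduces to $\mathsf{RED}$.

*Proof.* Lemmas 4.10 and 4.11 reduce $\mathsf{RED}$ to $\mathsf{SEP}$.

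For $\mathsf{PRED}$, clear denominators in $L$, obtain $U$ from the oracle, and compute $\mathcal C\cdot U$. The lattices of cells in $\mathcal K$ form a compact set. By Fact 3.8(3), the cell $\mathcal C\cdot U$ therefore lies in a fixed compact set, on which $\Phi$ is uniformly continuous. A finite lookup table now gives $\Phi$ within $\eta$.

For $\mathsf{SEP}$, consider
$$\Phi(\mathcal C)=\min\big(2\epsilon,\ \inf_U\operatorname{dist}(\mathcal C\cdot U,\mathcal C_0)\big).$$
Locally only finitely many $U$ matter, so $\Phi$ is a crystal property. It is less than $\epsilon$ on $\epsilon$-copies of $\mathcal C_0$, and equals $2\epsilon$ on $\epsilon$-copies of $\mathcal C_1$. Thus $\mathsf{SEP}$ reduces to $\mathsf{PRED}(\Phi,\mathcal K,\epsilon/3)$, where $\mathcal K$ is the union of the closed $\epsilon$-balls around $\mathcal C_0$ and $\mathcal C_1$. ∎

**Theorem 5.3 (Dichotomy).** Fix an atom list. Every crystal property $\Phi$ satisfies exactly one of the following.

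1. $\Phi$ is a function of the volume, and every $\mathsf{PRED}(\Phi,\mathcal K,\eta)$ is in $\mathsf{TC}^0$.
2. $\Phi$ is not a function of the volume, and for some $\mathcal K$ and $\eta$ the problem $\mathsf{PRED}(\Phi,\mathcal K,\eta)$ is equivalent to $\mathsf{RED}$, hence $\mathsf{NC}^1$-hard.

*Proof.* If $\Phi$ is a function of the volume, that function is continuous. Compute $\det L$ exactly and use a finite lookup table.

Otherwise $\Phi$ takes different values on two cells of equal volume, and these form a matched pair. Let $\eta$ be one fifth of the difference. Choose an admissible $\epsilon$ such that, on each closed $\epsilon$-ball, $\Phi$ stays within $\eta$ of its value at the center. Let $\mathcal K$ be the union of the two balls. Thresholding a prediction then solves $\mathsf{SEP}_\epsilon$, and Theorems 5.1 and 5.2 apply. ∎

**Corollary 5.4 (Limits of crystalline EGNNs).** Consider a family of EGNNs of polynomial width, Fourier order and precision, with $q(N)$ layers, where $q$ is nondecreasing and polynomially bounded. Suppose that it solves $\mathsf{SEP}_\epsilon$ for one matched pair and one admissible $\epsilon$. Then $\mathsf{RED}$, the integer GCD and every problem in $\mathsf{NC}^1$ have polynomial-size threshold circuits of depth $O(q(N^{O(1)}))$.

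In particular, constantly many layers imply $\mathsf{TC}^0=\mathsf{NC}^1$, and polylogarithmically many put the integer GCD in non-uniform $\mathsf{NC}$.

*Proof.* These problems reduce to $\mathsf{SEP}$ by Lemma 4.11 and Theorems 5.1 and 5.2. Replace each oracle gate by the circuit of Lemma 3.5. ∎

**Remark 5.5.** The corollary is unchanged if the network is given further primitives computable in $\mathsf{TC}^0$. It is also unchanged if the cell is first repeated polynomially many times along one axis. The atom count then grows with the precision, as in the setting of [CSZZ25].

## 6 Conclusion

Unless $\mathsf{TC}^0=\mathsf{NC}^1$, the continuous crystal properties that constant-depth threshold circuits can predict from an arbitrary cell are exactly the functions of composition and volume. For every other property, lattice reduction is both necessary and sufficient, and it is $\mathsf{NC}^1$-hard already in the plane. Extra polynomial width cannot replace it.

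These are worst-case statements at polynomial precision. The hard inputs describe ordinary crystals through very skewed cells, so they do not limit networks that receive reduced cells. The constants in Theorem 5.2 come from compactness and are not explicit. It remains open whether fixed-dimensional lattice reduction is in $\mathsf{NC}$, and whether the integer GCD alone is $\mathsf{NC}^1$-hard.

# Appendix

**Roadmap.** Appendix A proves Lemma 3.6, and Appendix B proves Lemma 4.11.

## A Missing Proofs in Section 3

*Proof of Lemma 3.6.* The word problem of the free group of rank two is $\mathsf{NC}^1$-hard under uniform projections [Rob93, BFLW19]. By Sanov's classical theorem, the matrices
$$S=J_1J_0=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad T=J_2J_0=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence $T$ and $STS^{-1}$ freely generate a subgroup $G$, in which every element has exponent sum zero in $S$.

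Every element of $\langle S,T\rangle$ has even off-diagonal entries, and diagonal entries congruent to $1$ modulo $4$. So an element with lower left entry zero is a power of $S$. If it also lies in $G$, it is the identity. Thus for $W\in G$, either $W=I$ and $We_1=e_1$, or $(We_1)_2\ne0$.

The generators of $G$, their inverses and the identity are each a product of exactly six reflections, after padding with $J_0J_0$. Substituting these products letter by letter gives the reduction. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 4.11.* The oracle also handles rational lattices of rank two, since we can clear denominators and append a long orthogonal vector.

Let $a,b$ be positive integers. The shortest nonzero vectors of
$$\{(2a(ax+by),\,y):x,y\in\mathbb Z\}$$
are $\pm(0,a/\gcd(a,b))$, which gives the GCD. After dividing by it, assume that $a,b$ are coprime, and consider the lattice $\{(a(ax+by),\,2y)\}$. A solution of $ax+by=1$ with $|y|\le a/2$ gives a vector of length at most $\sqrt2\,a$. Every nonzero vector with $ax+by\ne\pm1$ has length at least $2a$. So a shortest vector yields Bézout coefficients.

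For $\mathsf{RED}$, find a shortest vector $b_1=Mz$. Two extended GCD computations complete the primitive vector $z$ to a unimodular matrix. Project the other two basis vectors orthogonally to $b_1$, and find a shortest vector of the resulting rank-two lattice. One more extended GCD completes it to a basis of that lattice. Lift this basis and round the three Gram–Schmidt coefficients. The result is reduced, and we used a constant number of oracle calls and arithmetic operations. ∎
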